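\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{idea}[theorem]{Idea}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}
\title[Heat flow on the Riemann xi function]{Heat flow on the Riemann xi function:\\ a sharp phase transition and a local law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the zeros of modulus at most $T$ of the Riemann xi function after it has evolved under the heat flow for a real time $\tau$, which is bounded but may depend on $T$. We prove, unconditionally, that these zeros undergo a phase transition in a window of width $1/\log^2T$. The proportion of real zeros tends to zero if and only if $\tau\log^2T\to+\infty$. In that case the zeros spread uniformly over a strip of width $\tau\log T$, as a random matrix conjecture of Hall and Ho would suggest. Almost all the zeros are real, simple, and evenly spaced if and only if $\tau\log^2T\to-\infty$.

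In the first regime we also prove a local law. Away from the real axis and the edges of the strip, and at almost all horizontal positions, the uniform density persists in disks whose radius exceeds the spacing of the zeros by an arbitrarily small power of $\tau\log^2T$.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

\subsection{Heat flow on the xi function}

Consider the entire function
\begin{equation}\label{Xi}
\Xi(z)=\gamma(z)f(z),\qquad f(z)=\zeta(s),\qquad \gamma(z)=\tfrac12s(s-1)\pi^{-s/2}\Gamma(s/2),
\end{equation}
where $s=\frac12+iz$. The Riemann hypothesis says that all its zeros are real. It is the Fourier transform of a positive, even function $\varphi$ with doubly exponential decay \cite[Section 10.1]{Tit}. We may therefore run the heat equation in either direction:
\[
\Xi_\tau(z)=\exp\Big(\frac\tau2\frac{d^2}{dz^2}\Big)\Xi(z)=\int_{\mathbb R}\varphi(u)e^{-\tau u^2/2}e^{izu}\,du,\qquad\tau\in\mathbb R.
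\]
If $\tau>0$ and $g_\tau(w)=(2\pi\tau)^{-1/2}e^{-w^2/(2\tau)}$, the \textbf{forward} and \textbf{backward} flows are
\begin{equation}\label{conv}
\Xi_\tau(z)=\int_{\mathbb R}\Xi(u)g_\tau(z-u)\,du,\qquad
\Xi_{-\tau}(z)=\int_{\mathbb R}\Xi(z+iy)g_\tau(y)\,dy.
\end{equation}
The function of de Bruijn and Newman is $H_t(z)=\frac18\Xi_{-t/2}(z/2)$, so the forward flow corresponds to negative $t$.

De Bruijn \cite{dB} showed that after a sufficiently long backward flow all the zeros are real. Newman \cite{New} conjectured, and Rodgers and Tao \cite{RT} proved, that $\Xi_\tau$ has a nonreal zero for every $\tau>0$. In this paper we ask how long the flow must run before it changes the nature of \emph{most} zeros up to a given height, and where those zeros go.

\subsection{Motivation from random matrix theory}

Hall and Ho \cite[Example 2.6]{HH} conjectured that the forward flow carries the roots of the characteristic polynomial of a GUE matrix to the uniform distribution on an ellipse. Locally, their prediction is that real roots of density $d$ leave the axis and, at time $\tau$, fill the strip $|\im z|\le\pi d\tau$ uniformly. They point out an analogy with the xi function. Near height $T$ the zeros of $\Xi$ have density about $(\log T)/(2\pi)$, and they are believed to have GUE statistics. This suggests the following.

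\begin{idea}\label{idea}
Once the diffusion length $\sqrt\tau$ is much larger than the spacing $2\pi/\log T$, the zeros of $\Xi_\tau$ near height $T$ should fill the strip $|\im z|\le\frac12\tau\log T$, with $1/(2\pi\tau)$ zeros per unit area.
\end{idea}

The density of the zeros cannot by itself imply such a statement. As observed in \cite[Section 2.5]{HH}, Hermite polynomials have the same limiting root distribution as the GUE, and yet their roots stay real for a macroscopic time. We will prove Idea \ref{idea} from the arithmetic of $\zeta$, assuming neither GUE statistics nor the Riemann hypothesis.

\subsection{The main results}

Zeros are counted with multiplicity, and $T$ tends to infinity along an arbitrary sequence. We set
\[
L=\log T,\qquad\lambda=|\tau|L^2,\qquad N_T=TL/\pi,
\]
so that $\Xi$ has $(1+o(1))N_T$ zeros in the disk $|z|\le T$.

\begin{definition}
The zeros of $\Xi_{\tau(T)}$ \textbf{crystallize} if there are $(1+o(1))N_T$ of them in $|z|\le T$, and all but $o(N_T)$ of these are real, simple, and at distance $(1+o(1))2\pi/L$ from the next real zero.
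\end{definition}

\begin{theorem}[Phase transition]\label{main}
Let $\tau=\tau(T)$ be real and bounded.
\begin{enumerate}
\item If $\tau L^2\to+\infty$, then the measure
\[
\frac1{N_T}\sum_{\Xi_\tau(\rho)=0,\ |\rho|\le T}\delta_{(\re\rho/T,\ 2\im\rho/(\tau L))}
\]
converges weakly to the uniform probability measure on $[-1,1]^2$.
\item If $\tau L^2\to-\infty$, then the zeros of $\Xi_\tau$ crystallize.
\item If $|\tau|L^2\le A$ for a fixed $A$, then the zeros of $\Xi_\tau$ do not crystallize, and for large $T$ at least $c(A)N_T$ of those in $|z|\le T$ are real, where $c(A)>0$.
\end{enumerate}
\end{theorem}

Passing to subsequences, we see that both thresholds are exact.

\begin{corollary}
For bounded real $\tau(T)$, the function $\Xi_\tau$ has $o(N_T)$ zeros in $[-T,T]$ if and only if $\tau L^2\to+\infty$. Its zeros crystallize if and only if $\tau L^2\to-\infty$.
\end{corollary}

Point 1 is deduced from a much finer statement.

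\begin{theorem}[Local law]\label{local}
Let $\tau=\tau(T)>0$ be bounded, with $\lambda\to\infty$. Fix $0<\alpha<1/2$ and $\kappa>0$, set $r=\lambda^\alpha\sqrt\tau$, and let $y=y(T)$ satisfy
\[
\kappa\tau L\le|y|\le(\tfrac12-\kappa)\tau L.
\]
Then for all $x\in[T,2T]$ outside a set of measure $o(T)$, the disk of radius $r$ about $x+iy$ contains $(1+o(1))r^2/(2\tau)$ zeros of $\Xi_\tau$.
\end{theorem}

A disk of radius $\sqrt\tau$ holds a bounded number of zeros on average, so the exponent in the scale is optimal, as it is in the local circular law \cite{BYY}. For fixed $\tau$, the theorem covers disks of radius $(\log T)^\varepsilon$ inside a strip of width $\tau\log T$.

\begin{remark}
Theorem \ref{local} excludes the real axis. We therefore do not find the order of magnitude of the number of real zeros in Point 1, which we expect to be $T/\sqrt\tau$. Nor do we identify a limiting distribution inside the critical window.
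\end{remark}

\subsection{Earlier results and methods}

For a fixed backward time, Ki, Kim, and Lee \cite{KKL} showed that all but finitely many zeros are real and simple. The Polymath project \cite[Theorem 1.5]{Poly} showed that the zeros near height $T$ are real and evenly spaced once $-\tau\ge C/\log T$. Point 2 concerns almost all the zeros, but it reaches the true scale $1/\log^2T$. It is analogous to Conrey's theorem \cite{Con} on high derivatives of $\Xi$.

For a fixed forward time, Dobner \cite{Dob} gave a second proof of Newman's conjecture by approximating $\Xi_\tau$ with a Dirichlet series. His argument produces at least a constant times $T$ nonreal zeros, near the edge of our strip. At $\tau=0$, the positive proportion in Point 3 is Selberg's theorem \cite{Sel}.

For polynomials, cases of the conjectures of \cite{HH} were proved in \cite{HHJK,Ass,Jal}, and Hall and Vu \cite{HV} treat all compactly supported initial distributions with a Lipschitz Cauchy transform. None of these results applies to $\Xi$. As in Assiotis \cite{Ass}, we identify a log potential from an upper bound that is nearly attained at many points.

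The difficulty lies in showing that it is attained. The function $\Xi_\tau$ is a windowed Fourier transform of $\Xi$, and we must show that $\zeta$ typically has no local spectral gaps. We do this by correlating $\zeta$ with a sum over large primes multiplied by a truncated Euler product. Separating large primes from small ones in this way is modeled on Harper \cite{Har}. Truncating at finitely many scales is Kistler's method \cite{Kis}, used for $\zeta$ in \cite{ABBRS}. Mollifiers, and the detection of sign changes by comparing $|\int F|$ with $\int|F|$, come from Selberg and from Hardy and Littlewood. Our smooth sieve weights are handled as in Green and Tao \cite[Appendix D]{GT}.

\section{Auxiliary estimates}

In this section we bound the total number of zeros, and we construct a normalization that follows the local size of $\zeta$. The latter is needed because the fluctuations of $\log|\zeta|$ can be much larger than $\lambda$.

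\subsection{Notation and standard facts}

We assume $|\tau|\le\tau_0$ and write $\br w=1+|w|$. Implied constants may depend on $\tau_0$ and on other fixed parameters. The point $x$ is uniformly distributed on $[T,2T]$, with expectation $\E$. \textbf{With high probability} means with probability $1-o(1)$.

On the real line, $f(u)\ll\br u^{1/3}$ and $|\gamma(u)|\asymp\br u^{7/4}e^{-\pi|u|/4}$. Stirling's formula gives
\begin{gather}
\gamma(x+w)=\gamma(x)e^{bw}(1+O(T^{-4/5})),\quad|w|\le T^{1/10},\quad b=b(x)=\tfrac i2L+O(1),\label{stir}\\
|\Xi(x+w)|\ll|\gamma(x)|\,T\exp(C|w|\log(T+|w|)),\qquad w\in\mathbb C.\label{crude}
\end{gather}
By \eqref{crude}, points at distance more than $\frac12T^{1/10}$ from $x$ contribute $O(|\gamma(x)|T^{-10})$ to the Gaussian integrals below. We discard or restore them without comment.

Let $X_p$ be independent and uniform on the unit circle, indexed by the primes, and extend multiplicatively to $X_q$ for positive rational $q$. The \textbf{random version} of $D(u)=\sum_qD_qq^{-iu}$ is the stationary process $\sum_qD_qX_qq^{-iu}$. The symbols $\EE$ and $\|\cdot\|_{L^j}$ always refer to random versions. If the numbers $\log q$ are $1/T$-separated, the mean value theorem \cite{MV1} says that
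\begin{equation}\label{mvt}
\E|D(x+h)|^2\ll\sum_q|D_q|^2=\EE|D(0)|^2,\qquad h\in\mathbb R.
\end{equation}
The separation holds for integers up to $T$, and for fractions with numerator and denominator at most $\sqrt T$.

For $1\le W<W'$, put
\begin{equation}\label{PE}
P(u)=\sum_{W<\log p\le W'}p^{-1/2-iu},\qquad\mathcal E(u)=\prod_{W<\log p\le W'}(1-p^{-1/2-iu})^{-1}.
\end{equation}
From $\EE e^{\re(aX_p)}\le e^{|a|^2/4}$ we obtain
\begin{equation}\label{euler}
\|e^P\|_{L^8}\ll(W'/W)^2,\qquad\|\mathcal E-e^P\|_{L^4}\ll(W'/W)^2e^{-W/2}.
\end{equation}

We define $\check k$ by $k(\omega)=\int\check k(u)e^{-iu\omega}du$. Suppose $k$ is supported in $[-L,L]$ with each derivative $O(1)$, and $D$ is a finite sum with $|D(-i/2)|\le T^C$. Moving the contour to $\im u=-1$ gives
\begin{equation}\label{expand}
\int(fD)(x+u)\check k(u)\,du=\sum_{n,q}\frac{D_q}{\sqrt n}k(\log nq)(nq)^{-ix}+O(1/T),
\end{equation}
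where the error is the residue at the pole of $\zeta$.

\subsection{Counting all the zeros}

The next lemma allows us to prove only lower bounds for numbers of zeros.

\begin{lemma}\label{count}
Suppose that for all fixed $0<a<a'\le2$, there are at least $(a'-a-o(1))TL/(2\pi)$ zeros of $\Xi_\tau$ with $aT\le\re\rho\le a'T$ and $|\im\rho|\le\tau_0L$. Then $\Xi_\tau$ has $(1+o(1))N_T$ zeros in $|z|\le T$.
\end{lemma}

\begin{proof}
Since $\varphi>0$, we have $\Xi_\tau(0)\ge\Xi_{\tau_0}(0)>0$ and $|\Xi_\tau(z)|\le\Xi_{-\tau_0}(iy)$, where $y=\im z$. By \eqref{conv} and Stirling's formula, $\log\Xi_{-\tau_0}(iy)\le\frac12|y|\log\br y+O(\br y)$. Jensen's formula then gives
\[
\sum_{|\rho|\le2T}\log\frac{2T}{|\rho|}\le(1+o(1))\frac{2TL}\pi=(1+o(1))\frac{TL}{2\pi}\int_{-2}^2\log\frac2{|a|}\,da.
\]
By the hypothesis and evenness, we can select $(2+o(1))N_T$ zeros for which $\rho/T$ is asymptotically uniform on $[-2,2]$. These exhaust the bound up to $o(TL)$. Each further zero in $|z|\le T$ adds at least $\log2$ to the sum.
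\end{proof}

\subsection{The local size of the zeta function}

Fix a smooth even $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. For $10\le W\le L/100$, define
\[
M(z)=\sum_d\mu(d)\chi\Big(\frac{\log d}W\Big)d^{-1/2-iz},\qquad a_n(h)=\sum_{d\mid n}\mu(d)\chi\Big(\frac{\log d}W\Big)d^{ih}.
\]
With $a_n=a_n(0)$, we have $fM=\sum a_nn^{-1/2-iz}$. Here $a_1=1$, and $a_n=0$ for $1<n\le e^{W/2}$. We call $n$ \textbf{$W$-smooth} if $\log p\le W$ for every prime $p\mid n$.

\begin{lemma}\label{sieve}
For real $h$, $y\ge e^{W/2}$, and $W'\ge W$, we have
\begin{gather}
\sum_{y<n\le ey}\frac{|a_n(h)|^2}n\ll\frac{\br{Wh}^4}W,\qquad\sum_{n\ W\text{-smooth}}\frac{|a_n(h)|^2}n\ll\br{Wh}^4,\label{S1}\\
\sum_{n\ W'\text{-smooth}}a_n^2\,d(n)\,n^{-1+1/W'}\ll(W'/W)^C,\label{S2}
\end{gather}
where $d(n)$ is the number of divisors of $n$.
\end{lemma}

\begin{proof}
Write $\chi(u)=\int\beta(t)e^{-(1+it)u}dt$ with $\beta$ a Schwartz function, and put $t'=t-Wh$. By the Cauchy--Schwarz inequality,
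\[
|a_n(h)|^2\ll\int|\beta(t)|\,m_t(n)\,dt,\qquad m_t(n)=\prod_{p\mid n}|1-p^{-(1+it')/W}|^2.
\]
Now $m_t(p)$ is bounded by each of $4$, $(\br{t'}\log p/W)^2$, and $1+3p^{-1/W}$. Mertens' estimates therefore give
\[
\sum_{p\le y}\frac{m_t(p)}p\le\log\frac{\log y}W+4\log\br{t'}+O(1),\qquad y\ge e^{W/2}.
\]
The bounds over smooth numbers follow by taking Euler products. The remaining one follows from the estimate
\[
\sum_{n\le y}m(n)\ll\frac y{\log y}\exp\sum_{p\le y}\frac{m(p)}p,
\]
valid for multiplicative $m$ with $0\le m(p^j)\le4$ \cite[Corollary 2.15]{MV2}.
\end{proof}

\begin{lemma}\label{ms}
Let $h$ and $h'$ be real.
\begin{enumerate}
\item If $k$ is supported in an interval of length $2W$ inside $[-L,3L/4]$, and $k^{(j)}\ll_jW^{-j}$ for all $j\ge0$, then
\[
\E\Big|M(x+h')\sum_nk(\log n)n^{-1/2-i(x+h)}\Big|^2\ll\br{W(h-h')}^4.
\]
\item We have $\E|f(x+h)M(x+h')|^2\ll(L/W)^2\br{Wh}^4\br{Wh'}^4$.
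\end{enumerate}
\end{lemma}

\begin{proof}
In Point 1 we may take $h'=0$, since \eqref{mvt} is invariant under translation. The coefficient of $n^{-1/2-ix}$ is $\int\check k(u)n^{-i(h+u)}a_n(h+u)\,du$. It vanishes unless $\log n$ lies in an interval of length $3W$. Since $\check k(u)\ll W\br{Wu}^{-10}$, the claim follows from \eqref{mvt} and \eqref{S1}.

Point 2 is trivial for $|h|>T/2$, because $|M|\ll T^{1/200}$ on the real line. Otherwise let $u=x+h$. The approximate functional equation \cite[Theorem 4.13]{Tit} reads
\[
f(u)=\sum_{n\le y}n^{-1/2-iu}+e^{i\vartheta(u)}\sum_{n\le y'}n^{-1/2+iu}+O(T^{-1/5}),
\]
for $2\pi yy'=u$ and $y,y'\ge T^{0.48}$, with $\vartheta(u)$ real. Average over $\log y-L/2$ with density proportional to $\chi(\cdot/W)$. This gives
\[
|f(u)|\le2\sup_{|c|\le3}|D_c(u)|+O(T^{-1/5}),
\]
where $D_c(u)=\sum_nk_0(\log n-L/2-c)n^{-1/2-iu}$ and $k_0$ falls smoothly from $1$ to $0$ on $[-W,W]$. Now use $\sup_c|D_c|^2\ll\int_{-3}^3(|D_c|^2+|\partial_cD_c|^2)\,dc$, and split each sum by a partition of unity into $O(L/W)$ sums as in Point 1.
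\end{proof}

We measure the size of a function near $x$ by
\[
\|F\|_x^2=\int_{\mathbb R}|F(x+h)|^2\br{Wh}^{-6}\,W\,dh.
\]
Lemma \ref{ms} shows that
\begin{equation}\label{norm}
\E\big(\|f\|_x^2\|M\|_x^2\big)\ll(L/W)^2,\qquad\E\|fM\|_x^2\ll(L/W)^2.
\end{equation}

\begin{lemma}\label{point}
\begin{enumerate}
\item If $F$ is a trigonometric polynomial with frequencies in $[-W,W]$, then $|F(x+w)|\ll\|F\|_xe^{5W|w|}$ for all $w\in\mathbb C$.
\item If $F$ is one of $f$, $M$, and $e^{iWz/2}(fM-1)$, then for $\im w<0$ and $|w|\le T/2$,
\[
|F(x+w)|\ll\|F\|_x\br{Ww}^3(W|\im w|)^{-1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In Point 1, $F=F*\check k$ with $k=\chi(\cdot/(2W))$, and $\check k(z)\ll We^{2W|\im z|}\br{Wz}^{-10}$. In Point 2, put $s=\frac12+i(x+w)$. Then $F(x+w)\frac{s-1}s(1+iWw)^{-3}$ is holomorphic in the lower half-plane and is $O(|w|^{-2})$ at infinity there, so it is the Cauchy integral of its boundary values. In both cases the Cauchy--Schwarz inequality gives the result.
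\end{proof}

\section{The forward heat flow}

In this section we prove Theorem \ref{local} and Point 1 of Theorem \ref{main}. We fix a large number $K$ and set
\[
R=\lambda^\alpha/K,\qquad W=R/\sqrt\tau,\qquad r_0=R\sqrt\tau=r/K.
\]
Then $W=o(L)$ and $L/W\ll\sqrt\lambda$. Since $\tau$ is bounded, we also have $W\gg L^{2\alpha}$. A quantity is \textbf{negligible} if it is $O(\lambda^{-A})$ for every $A$. Examples are $e^{-cR^2}$ and $L^Ce^{-c\sqrt W}$.

\subsection{The main argument}

The arithmetic input is the following result, proved in Sections \ref{test.sec} and \ref{prop.sec}.

\begin{proposition}\label{test}
Let $\kappa L\le\nu\le(\frac12-\kappa)L$. There is a finite sum $B(z)=\sum B_qq^{-iz}$, with $|\log q-\nu|\le W$ and $\sum|B_q|\le T^{1/4}$, such that with high probability $\|B\|_x\le\lambda$ and
\[
Y(x):=\int(fM\bar B)(x+w)\,g_{\tau/2}(w)\,dw\quad\text{satisfies}\quad|Y(x)|\ge1/\lambda.
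\]
\end{proposition}

We use it to estimate
\[
V(\omega):=\int\Xi(x+w)g_\tau(w)e^{-i\omega w}dw=e^{-\tau\omega^2/2}\,\Xi_\tau(x-i\tau\omega)
\]
in terms of $\mathcal N(x)=|\gamma(x)|\,\|f\|_x$.

\begin{lemma}\label{bounds}
We have $|V(\omega)|\ll R^3\mathcal N(x)$ for all real $\omega$. If $\kappa L\le|\omega_0|\le(\frac12-\kappa)L$, then with high probability
\[
\max_{|\omega-\omega_0|\le C_0W}|V(\omega)|\ge e^{-C_0R^2}\mathcal N(x),
\]
where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
The upper bound follows from the Cauchy--Schwarz inequality, since $|\gamma(x+w)|\ll|\gamma(x)|e^{|w|}$ for real $w$.

As $|V|$ is even, we may assume $\omega_0>0$. Take $\nu=L/2-\omega_0$ in Proposition \ref{test}, and define the entire function
\[
G(w)=\sqrt2\,e^{(i\omega_0-b)w}M(x+w)\overline{B(x+\bar w)}\,e^{-w^2/(2\tau)}.
\]
Put $\hat G(\omega)=\int G(w)e^{i\omega w}dw$. Using \eqref{stir}, the bound $|fMB|\ll T^{3/5}$ near $x$, and Fourier inversion, we find that
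\begin{align*}
\gamma(x)\big(Y(x)+O(T^{-1/5})\big)&=\int\Xi(x+w)g_\tau(w)e^{-i\omega_0w}G(w)\,dw\\
&=\frac1{2\pi}\int V(\omega_0+\omega)\hat G(\omega)\,d\omega.
\end{align*}
Since $i\omega_0-b=-i\nu+O(1)$, Lemma \ref{point} gives
\[
|G(w)|\ll\|M\|_x\|B\|_x\,e^{11W|w|}\,|e^{-w^2/(2\tau)}|.
\]
Moving the contour to $\im w=\tau\omega$ and using $\tau W^2=R^2$, we get
\[
|\hat G(\omega)|\ll\|M\|_x\|B\|_x\sqrt\tau\,e^{200R^2-\tau\omega^2/4}.
\]
By \eqref{norm}, $\|M\|_x\|f\|_x\le\lambda$ with high probability. Thus, with high probability,
\[
\mathcal N(x)\le e^{201R^2}\int|V(\omega_0+\omega)|\,e^{-\tau\omega^2/4}\sqrt\tau\,d\omega.
\]
By the upper bound, the range $|\omega|>30W$ contributes $o(\mathcal N(x))$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
For $z=x+iy+r_0a$ with $a\in\mathbb C$, put
\[
U(a)=\frac1{R^2}\Big(\log|\Xi_\tau(z)|-\frac{(\im z)^2}{2\tau}-\log\mathcal N(x)\Big).
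\]
Then $\Delta U=2\pi R^{-2}\mathsf n-1$, where $\mathsf n$ counts the zeros in the variable $a$.

If $x'=x+O(r_0)$, then $\mathcal N(x')=e^{o(R^2)}\mathcal N(x)$. Such a translation changes the law of $x$ by $o(1)$ in total variation. We may therefore apply Lemma \ref{bounds} at these points, with $\kappa/2$ in place of $\kappa$. For large $T$ it gives $U\le1$ on any fixed disk. Also, with high probability, each Gaussian integer of modulus at most $3K$ is within $C_0$ of a point $a_1$ with $U(a_1)\ge-C_0$.

Since $U(a)+|a-a_1|^2/4$ is subharmonic and $U\le1$, the integral of $|U|$ over $|a-a_1|\le C_0+1$ is bounded by an absolute constant. Hence $\int_{|a|\le2K}|U|\le CK^2$, with $C$ absolute. For smooth $\psi$ supported in $|a|\le2$, we pair $\Delta U$ with $\psi(a/K)$ and obtain
\[
\Big|\frac{2\pi\tau}{r^2}\sum_\rho\psi\Big(\frac{\rho-x-iy}r\Big)-\int_{\mathbb C}\psi\Big|\le\frac{C\|\Delta\psi\|_\infty}{K^2}
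\]
with high probability. The left-hand side does not depend on $K$, so it tends to zero in probability. We finish by approximating the indicator of the unit disk from above and below.
\end{proof}

\begin{proof}[Proof of Point 1 of Theorem \ref{main}]
Consider a rectangle $[aT,a'T]\times[c\tau L,c'\tau L]$ with $1\le a<a'\le2$ and $-\frac12\le c<c'\le\frac12$. Take $\alpha=1/4$, so that $r=o(\tau L)$. Integrate the number of zeros in a disk of radius $r$ over all such disks inside the rectangle. By Theorem \ref{local} and Fatou's lemma, the rectangle contains at least $((a'-a)(c'-c)-o(1))TL/(2\pi)$ zeros.

Replacing $T$ by $2^{-j}T$ for fixed $j$, with the same $\tau$, extends this to $0<a<a'\le2$. Evenness handles negative real parts. By Lemma \ref{count}, these lower bounds account for all but $o(N_T)$ of the zeros in $|z|\le T$.
\end{proof}

\subsection{A truncated Euler product}\label{test.sec}

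Fix $0<\eta<\min(\alpha,\frac12-\alpha)/10$ and an integer $J\ge1/\eta$. Let $W=W_0<\dots<W_J=L\lambda^{-\eta}$ be a geometric progression; its ratio is at most $\lambda^\eta$. Take $P$ and $\mathcal E$ as in \eqref{PE} with $W'=W_J$. Write $P=P_1+\dots+P_J$, where $P_j$ runs over $W_{j-1}<\log p\le W_j$. For these primes, the prime number theorem gives
\[
v_j:=\sum\frac1p\asymp\log\lambda,\qquad c_j(h):=\sum\frac{\cos(h\log p)}p\ll\frac1{W_{j-1}|h|}\quad(|h|\le L).
\]
Define
\[
\Psi=\prod_{j=1}^J\exp\big(P_j-v_j-(\re P_j-v_j)^2\big),\qquad\Theta=e^P\bar\Psi\ge0,\qquad\mathsf m=\EE\Theta.
\]
The Gaussian factors keep the values of $P$ that dominate $\EE|e^P|^2$, and remove the larger ones that dominate the fourth moment.

\begin{lemma}\label{trunc}
\begin{enumerate}
\item We have $\mathsf m\asymp(\log\lambda)^{-J/2}$. For $\sqrt R/W\le|h|\le L$,
\[
\EE\,\Theta(0)\Theta(h)=\mathsf m^2(1+O(R^{-1/2})).
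\]
\item Both $\EE\,\Theta(0)\Theta(h)$ and $\EE|e^{P(0)}\Psi(h)|^2$ are $O(W_J/W)$ for all $h$. For $|h|\le L$ they are $O(\Omega(h))$, where
\[
\Omega(h)=\lambda^\eta\min\Big(\frac{W_J}W,\ 1+\frac1{W|h|}\Big).
\]
\item There is a polynomial $\Phi(u)=\sum\Phi_qq^{-iu}$ in the $P_j$ and $\bar P_j$ such that $\|\Phi-\Psi\|_{L^4}$ is negligible. Every $q$ occurring has numerator and denominator $T^{o(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Different values of $j$ are independent. Put $G=\re P_j(0)$ and $G'=\re P_j(h)$. In the formula $e^{-u^2}=\int e^{itu}g_2(t)\,dt$, restricting to $|t|\le\log\lambda$ causes a negligible error, by \eqref{euler}. For $z=2+it$ and $z'=2+it'$ in this range, Taylor expansion at each prime gives
\[
\EE e^{zG+z'G'}=\exp\Big(\frac{v_j}4(z^2+z'^2)+\frac{c_j(h)}2zz'\Big)(1+O(e^{-W/2})),
\]
and the same holds with $z'=0$. Up to negligible errors, the $j$th factor of $\mathsf m$ is therefore $\int e^{-v_jt^2/4}g_2(t)\,dt=(1+v_j)^{-1/2}$. That of $\EE\,\Theta(0)\Theta(h)$ is
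\[
\iint e^{-v_j(t^2+t'^2)/4+c_j(h)zz'/2}g_2(t)g_2(t')\,dt\,dt'=\frac{1+O(c_j(h))}{1+v_j},
\]
provided $|c_j(h)|\le1$. This proves Point 1.

The $j$th factor of either quantity in Point 2 is at most
\[
\EE\exp\big(2G+2G'-2v_j-(G'-v_j)^2\big).
\]
Dropping the square bounds this by $e^{2c_j(h)}$. Using $-u^2\le1-2u$ instead bounds it by $e^{1+v_j}$. We use the first bound when $1/W_{j-1}\le|h|\le L$ and the second otherwise. Since $e^{v_1+\dots+v_j}\asymp W_j/W$, Point 2 follows.

Up to a negligible error, $\Psi$ is a combination, of total weight at most $1$, of functions $e^Z$ with $Z=\sum_j(P_j+it_j\re P_j)$ and $|t_j|\le\log\lambda$. Khintchine's inequality gives $\|Z\|_{L^{4n}}\ll\sqrt n(\log\lambda)^{3/2}$. Thus $\|Z^n/n!\|_{L^4}\le2^{-n}$ for $n\ge(\log\lambda)^4$. We obtain $\Phi$ by cutting off the exponential series at this degree, and we note that $W_J(\log\lambda)^4=o(L)$.
\end{proof}

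\subsection{Proof of Proposition \ref{test}}\label{prop.sec}

Let $\phi$ be the multiple of $\chi((\cdot-\nu)/W)$ with integral $1$, so that $\check\phi(h)\ll_A\br{Wh}^{-A}$. We define
\[
B(z)=\sum_{p,q}\Phi_q\frac{\log p}{\sqrt p}\,\phi(\log pq)\,(pq)^{-iz},
\]
with $p$ prime. Only primes with $\log p=\nu+o(L)$ occur, and these satisfy $\log p>W_J$. Since $\|\Psi\|_{L^2}\le1$, we have $\sum|B_q|\le T^{1/4}$ and $\sum|B_q|^2\ll L/W$. By \eqref{mvt}, $\|B\|_x\le\lambda$ with high probability. It now suffices to show that $Y/\mathsf m\to1$ in probability.

\textbf{Step 1: Passing to the random version.} Put $k(\omega)=e^{-\tau\omega^2/4}\chi(\omega/W)$. Then
\begin{equation}\label{kcheck}
|\check k(u)-g_{\tau/2}(u)|\ll e^{-R^2/20}W\br{Wu}^{-10},\qquad\int\br u^4|\check k(u)|^2du\ll\tau^{-1/2}.
\end{equation}
By Lemma \ref{ms} and \eqref{expand}, $\E|Y-Y_0|$ is negligible, where
\[
Y_0(x)=\sum_{n,p,q}\frac{a_n\log p}{\sqrt{np}}\,\bar\Phi_q\,\phi(\log pq)\,k\Big(\log\frac n{pq}\Big)\Big(\frac n{pq}\Big)^{-ix}.
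\]
The fractions $n/(pq)$ have numerator and denominator at most $T^{1/2-\kappa+o(1)}$. By \eqref{mvt}, we need only show that $\EE|Y_0(0)-\mathsf m|^2=o(\mathsf m^2)$.

Write $n=lm$, where $l$ is $W_J$-smooth and every prime factor of $m$ exceeds $e^{W_J}$. The coefficient $a_n$ depends only on the $W$-smooth part of $n$. Hence
\[
S(u):=\sum_la_ll^{-1/2-iu}=S_0(u)\mathcal E(u),
\]
where $S_0$ is the same sum over $W$-smooth numbers. The random version of $S_0$ is independent of $\mathcal E$ and $\Phi$. It satisfies $\EE S_0=1$ and, by \eqref{S1}, $\EE|S_0|^2\ll1$. From now on all sums denote their random versions. Fourier inversion gives
\begin{gather*}
Y_0(0)=\sum_{m,p}\frac{\log p}{\sqrt{mp}}X_{m/p}\,I(\log m,\log p),\\
I(\omega,\omega')=\iint S(u)\overline{\Phi(u+h)}\,\check k(u)\overline{\check\phi(h)}\,e^{-iu\omega+i(u+h)\omega'}du\,dh.
\end{gather*}
Terms with different values of $m/p$ are orthogonal. When $p\nmid m$, this value determines both $m$ and $p$.

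\textbf{Step 2: The terms with $p\nmid m$.} Their mean square is
\[
\sum_{p\nmid m}\frac{\log^2p}{mp}\,\EE|I(\log m,\log p)|^2.
\]
By the upper bound sieve, the sum of $1/m$ over the $m>1$ with $\log m$ in a unit interval is $O(1/W_J)$. The corresponding sum of $(\log^2p)/p$ is $O(L)$. On each unit square, $\sup|I|^2$ is at most a constant times the integral of $|I|^2+|\partial_\omega I|^2+|\partial_{\omega'}I|^2+|\partial_\omega\partial_{\omega'}I|^2$. By Plancherel's theorem, the terms with $m>1$ therefore contribute
\[
\ll\frac L{W_J}\int\br u^4|\check k(u)|^2du\int\br h^2|\check\phi(h)|^2\,\EE|S(0)\Phi(h)|^2dh\ll\frac{\lambda^\eta}{\sqrt\tau}\cdot\frac{\lambda^\eta\log\lambda}W.
\]
Here we used \eqref{euler}, \eqref{kcheck}, and Lemma \ref{trunc}. The last expression equals $\lambda^{2\eta}(\log\lambda)/R$.

If $m=1$, only those $l$ with $\log l\ge\kappa L/2$ occur. Let $S_>$ be this part of $S$. Applying the Cauchy--Schwarz inequality to the coefficients of $S_>^2$, and then \eqref{S2}, we get
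\[
\|S_>\|_{L^4}^2\le\sum_{\log l\ge\kappa L/2}\frac{a_l^2d(l)}l\ll\lambda^Ce^{-\kappa\lambda^\eta/2}.
\]
So these terms contribute $O((L/W)^2\|S_>\|_{L^4}^2\|\Phi\|_{L^4}^2)$, which is negligible.

\textbf{Step 3: The terms with $m=pm'$.} Summing over $p$ multiplies $\Phi_q$ by $\theta(\log q)$, where $\theta(\omega)=\sum_p\frac{\log p}p\phi(\log p+\omega)$. Call the resulting polynomial $\Phi^\sharp$. By the prime number theorem, $\theta-1$ and $\theta'$ are $O(e^{-c\sqrt L})$ for $|\omega|\le\kappa L/2$. Hence $(\theta(\omega)-1)\chi(2\omega/(\kappa L))$ is the Fourier transform of a function of negligible $L^1$ norm. By stationarity, $\|\Phi^\sharp-\Phi\|_{L^4}$ is negligible.

The terms under consideration add up to
\[
\sum_{m'}\frac{X_{m'}}{\sqrt{m'}}I_0(\log m'),\qquad I_0(\omega)=\int S(u)\overline{\Phi^\sharp(u)}\,\check k(u)e^{-iu\omega}du.
\]
As in Step 2, the part with $m'>1$ has mean square
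\[
\ll\frac1{W_J\sqrt\tau}\,\EE|S(0)\Phi^\sharp(0)|^2\ll\frac1{W_J\sqrt\tau}\cdot\frac{W_J}W=\frac1R.
\]

\textbf{Step 4: The main term.} Up to a negligible error in $L^2$, $I_0(0)$ equals $\int S_0\Theta\,g_{\tau/2}$. This variable has mean $\mathsf m$ and variance
\[
\int\big[(1+\sigma(h))\,\EE\,\Theta(0)\Theta(h)-\mathsf m^2\big]g_\tau(h)\,dh,\qquad\sigma(h)=\sum_{\substack{l>1\\W\text{-smooth}}}a_l^2\,l^{-1-ih}.
\]
By \eqref{S1} and the vanishing of $a_l$ for $1<l\le e^{W/2}$, we have $\sigma\ll1$ and
\[
\int|\sigma|^2g_\tau=\sum_{l,l'}\frac{a_l^2a_{l'}^2}{ll'}e^{-\tau\log^2(l/l')/2}\ll\frac1{W\sqrt\tau}=\frac1R.
\]
We use Point 2 of Lemma \ref{trunc} for $|h|\le\sqrt R/W$ and for $|h|\ge L$, and Point 1 in between. This shows that the variance is $O(\lambda^\eta R^{-1/2})$.

Altogether, $\EE|Y_0(0)-\mathsf m|^2\ll\lambda^{-\alpha/4}=o(\mathsf m^2)$.\qed

\section{The backward heat flow}

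In this section we show that the backward flow turns $\Xi$ locally into a cosine. We write $\tau=-\theta$ and assume $\lambda=\theta L^2\to\infty$.

\begin{proposition}\label{cos}
Fix $A>0$. With high probability there are real numbers $C_x\ne0$ and $\vartheta_x$ such that, uniformly for complex $|w|\le A$,
\[
\Xi_{-\theta}(x+w/L)=C_x\big(\cos(w/2+\vartheta_x)+o(1)\big).
\]
\end{proposition}

\begin{proof}
Take $W=L\lambda^{-1/4}$. By \eqref{norm}, with high probability $\|f\|_x\|M\|_x\le\lambda$ and $\|fM-1\|_x\le\lambda$. Let $z_0=x-i\theta L/2$. On the disk $|z-z_0|\le\theta L/4$, Point 2 of Lemma \ref{point} gives
\[
|f|\le\lambda^C\|f\|_x,\qquad|M|\le\lambda^C\|M\|_x,\qquad|fM-1|\le\lambda^Ce^{-\lambda^{3/4}/8}\le\tfrac12.
\]
So $f$ has no zeros in the disk, and $|f(z_0)|\ge\lambda^{-C'}\|f\|_x$. Also $|f(z_0)|\ge1/(2|M(z_0)|)\ge1/T$. The Borel--Carath\'eodory inequality, applied to $\log(f/f(z_0))$, now shows that
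\begin{equation}\label{flat}
f(z)=f(z_0)\big(1+O(\lambda^{-1/4}\log\lambda)\big),\qquad|z-z_0|\le\lambda^{1/4}\sqrt\theta.
\end{equation}

Let $|h|\le A/L$. Shifting the contour in \eqref{conv}, we get $\Xi_{-\theta}(x+h)=I(h)+\overline{I(\bar h)}$, where
\[
I(h)=\int_{-\infty}^0\Xi(x+iy)g_\theta(y+ih)\,dy.
\]
We insert \eqref{stir} and complete the square:
\[
e^{iby}g_\theta(y+ih)=e^{bh-\theta b^2/2}\,g_\theta(y+ih-i\theta b).
\]
Since $ih-i\theta b=\theta L/2+O(\sqrt\theta)$, the last factor is $O(g_{2\theta}(y+\theta L/2))$. Its integral over $\mathbb R$ is $1$.

For $|y+\theta L/2|\le\lambda^{1/4}\sqrt\theta$ we use \eqref{flat}. Elsewhere Lemma \ref{point} gives
\[
|f(x+iy)|\ll\lambda^{C'}|f(z_0)|\br{Wy}^3(W|y|)^{-1/2},
\]
so the relative contribution of that range is $O(\lambda^Ce^{-c\sqrt\lambda})$. Hence
\[
I(h)=\gamma(x)f(z_0)e^{-\theta b^2/2}\,e^{iLh/2}(1+o(1)),
\]
which proves the proposition.
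\end{proof}

\begin{proof}[Proof of Point 2 of Theorem \ref{main}]
We combine Proposition \ref{cos} with Rouch\'e's theorem and the symmetry of the zeros under conjugation. For each fixed $A$, with high probability the interval $[x,x+A/L]$ contains at least $A/(2\pi)-2$ simple zeros at distance $(1+o(1))2\pi/L$ from the next real zero.

Integrate in $x$ and let $A\to\infty$. This gives at least $(a'-a-o(1))TL/(2\pi)$ such zeros in $[aT,a'T]$ for $1\le a<a'\le2$. As before, the bound extends to $0<a<a'\le2$ and to the negative axis. By Lemma \ref{count}, only $o(N_T)$ other zeros lie in $|z|\le T$.
\end{proof}

\section{The critical window}

In this section we prove Point 3 of Theorem \ref{main} by passing to a local limit. We may assume that $\tau L^2\to\ell\in\mathbb R$, and we may work in the disk of radius $4T$ in place of $T$.

\subsection{The local limit}

Fix $0<\delta<1/100$, take $W=\delta L$, and put
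\[
F^T(w)=M(x)\,\Xi(x+w/L)/\gamma(x).
\]
This is a constant multiple of a function that is real on $\mathbb R$. By that symmetry, \eqref{stir}, and Lemma \ref{point},
\[
|F^T(w)|\ll_\delta\|M\|_x\|f\|_x\,e^{2|w|}\,|\im w|^{-1/2},\qquad|w|\le LT^{1/10}.
\]
Averaging over unit disks removes the last factor.

By \eqref{norm} and Montel's theorem, the pairs $(F^T,\|M\|_x\|f\|_x)$ are tight. We pass to a subsequence and use Skorokhod's representation, so that they converge almost surely. The locally uniform limit $F$ of $F^T$ is entire and of exponential type. For real $\ell'$, let $F_{\ell'}(w)=\int F(w+\sqrt{\ell'}\,t)g_1(t)\,dt$ be its heat evolution. By dominated convergence,
\begin{equation}\label{limit}
M(x)\,\Xi_{\tau'}(x+w/L)/\gamma(x)\to F_{\ell'}(w)\quad\text{whenever }\tau'L^2\to\ell',
\end{equation}
locally uniformly in $w$.

For bounded real $w$ we have $F^T(w)=(1+o(1))\tilde F^T(w)$, where
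\[
\tilde F^T(w)=e^{iw/2}f(x+w/L)M(x).
\]
Lemma \ref{ms} gives $\E|\tilde F^T(w)|^2\ll\delta^{-2}\br{\delta w}^4$ for all real $w$. Hence $\E|\int\tilde F^T\psi|\to\E|\int F\psi|$ for every Schwartz function $\psi$.

We also need a first moment. Suppose that in $D=\sum D_qq^{-iz}$ the numerators, the denominators, and $\sum|D_q|$ are all at most $T^{1/10}$. For $T/2\le u\le3T$ we have $f(u)=\sum_{n\le T}n^{-1/2-iu}+O(T^{-1/2})$ \cite[Theorem 4.11]{Tit}. Integrating term by term gives
\begin{equation}\label{first}
\E\,f(x+h)D(x)=\sum_nn^{-1/2-ih}D_{1/n}+o(1),\qquad|h|\le1.
\end{equation}
In particular $\E F(0)=1$, so $F\not\equiv0$ with positive probability.

\begin{lemma}\label{sign}
Fix $\ell'>0$ and a probability density $\psi$ whose Fourier transform is smooth and supported in $[-1,1]$. Put $\psi_\delta(w)=\delta\psi(\delta w)$. For small $\delta$,
\[
\E\Big|\int F_{\ell'}\psi_\delta\Big|\ll1,\qquad\E\int|F_{\ell'}|\psi_\delta\gg\delta^{-1/8},
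\]
with constants independent of $\delta$.
\end{lemma}

\begin{proof}
We have $\int F_{\ell'}\psi_\delta=\int F\cdot(\psi_\delta*g_{\ell'})$. By \eqref{expand}, the corresponding integral of $\tilde F^T$ is $M(x)\sum k(\log n)n^{-1/2-ix}+o(1)$. Here $k$ is supported in $[L/2-W,L/2+W]$, and $k^{(j)}\ll_jW^{-j}$ uniformly in $\delta$. Point 1 of Lemma \ref{ms} gives the first bound.

For the second, take $P$ and $\mathcal E$ as in \eqref{PE} with $W'=\sqrt\delta L$. The sum $v$ of $1/p$ over these primes tends to $\frac12\log(1/\delta)$. Let $Q$ be the Taylor polynomial of $e^{-i\im P}$ of degree $n-1$, where $n=\lceil\log^2\delta\rceil$. Then $|Q-e^{-i\im P}|\le|P|^n/n!$. For small $\delta$, this error has mean square $O(v^n/n!)=O(\delta^{10})$ under both $\E$ and $\EE$.

Let $h=w/L$ and $h_0=w_0/L$, with $w_0$ real and $|w_0|\le1/\delta$. For small $\delta$ we may apply \eqref{first} to $D(x)=M(x)Q(x+h_0)$. Only the constant term of $M$ contributes, since $M$ and $Q$ involve different primes. Using \eqref{euler}, we obtain
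\begin{align*}
\E\,f(x+h)M(x)Q(x+h_0)&=\EE\,\mathcal E(h)Q(h_0)+o(1)\\
&=\EE\,e^{P(h)-i\im P(h_0)}+O(\delta).
\end{align*}
Since $\EE e^{aX_p+a'\bar X_p}=\exp(aa'+O(|aa'|^2))$ for small $a$ and $a'$, the last expectation is
\[
\exp\Big(\frac v4+\sum_p\frac{p^{-i(h-h_0)}-1}{2p}+o(1)\Big)=e^{v/4}\big(1+O(\sqrt\delta\,|w-w_0|)+o(1)\big).
\]
Multiply by $e^{iw/2}g_{\ell'}(w-w_0)$ and integrate in $w$. Replacing $Q$ by the unimodular function $e^{-i\im P}$ costs $O(\delta^4)$. Letting $T\to\infty$, we get
\[
\E|F_{\ell'}(w_0)|\ge\delta^{-1/8}\big(e^{-\ell'/8}-O(\sqrt\delta)\big),\qquad|w_0|\le1/\delta.
\]
The analytic function $\psi$ has positive mass on $[-1,1]$, so the second bound follows.
\end{proof}

\subsection{Proof of Point 3 of Theorem \ref{main}}

Suppose first that, along some sequence, $\Xi_\tau$ has $o(TL)$ zeros in $[0,4T]$. For each fixed $A$, with high probability there is then no real zero within $A/L$ of $x$. By \eqref{limit}, $F_\ell$ almost surely maps $\mathbb R$ into a closed ray from the origin. The same holds for $F_{\ell'}$ with $\ell'=|\ell|+1$, which is a Gaussian convolution of $F_\ell$. The two expectations in Lemma \ref{sign} are therefore equal, which is impossible for small $\delta$. This proves the existence of $c(A)$.

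Suppose next that the zeros crystallize. With high probability, none of the $o(TL)$ exceptional zeros lies within $A/L$ of $x$. The gaps of length $(1+o(1))2\pi/L$ cover all but $o(T)$ of $[-4T,4T]$. Thus, on the event $F\not\equiv0$, Hurwitz's theorem shows that the zeros of $F_\ell$ are simple and form a real translate of $2\pi\mathbb Z$. By Hadamard's theorem and the reality of $F$ up to a constant factor,
\[
F_\ell(w)=Ce^{aw}\cos(w/2+\vartheta),
\]
with $C\ne0$ and with $a$ and $\vartheta$ real.

The heat flow preserves this class of functions. So, with a positive probability that does not depend on $\ell'$, a constant multiple of $F_{\ell'}$ is real and changes sign in $[0,7]$. By \eqref{limit}, there is a $c>0$ such that, for each $\ell'$ and all large $T$ in our sequence, $\Xi_{\ell'/L^2}$ has at least $cTL$ zeros in $[0,4T]$. Letting $\ell'\to\infty$ slowly with $T$ contradicts Point 1.\qed

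\begin{thebibliography}{99}
\bibitem{ABBRS} L.-P. Arguin, D. Belius, P. Bourgade, M. Radziwi\l\l, and K. Soundararajan, Maximum of the Riemann zeta function on a short interval of the critical line, \emph{Comm. Pure Appl. Math.} 72 (2019).
\bibitem{Ass} T. Assiotis, On the heat flow conjecture for random matrices, arXiv:2608.05185.
\bibitem{BYY} P. Bourgade, H.-T. Yau, and J. Yin, Local circular law for random matrices, \emph{Probab. Theory Related Fields} 159 (2014).
\bibitem{dB} N. G. de Bruijn, The roots of trigonometric integrals, \emph{Duke Math. J.} 17 (1950).
\bibitem{Con} J. B. Conrey, Zeros of derivatives of Riemann's $\xi$-function on the critical line, \emph{J. Number Theory} 16 (1983).
\bibitem{Dob} A. Dobner, A proof of Newman's conjecture for the extended Selberg class, \emph{Acta Arith.} 201 (2021); arXiv:2005.05142.
\bibitem{GT} B. Green and T. Tao, Linear equations in primes, \emph{Ann. of Math.} 171 (2010).
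\bibitem{HH} B. C. Hall and C.-W. Ho, The heat flow conjecture for polynomials and random matrices, \emph{Lett. Math. Phys.} 115 (2025), 60.
\bibitem{HHJK} B. C. Hall, C.-W. Ho, J. Jalowy, and Z. Kabluchko, Zeros of random polynomials undergoing the heat flow, \emph{Electron. J. Probab.} 30 (2025).
\bibitem{HV} B. C. Hall and T. Vu, Heat flow on polynomials: a proof of the heat flow conjecture and universality, arXiv:2612.39626.
\bibitem{Har} A. J. Harper, Moments of random multiplicative functions, I, \emph{Forum Math. Pi} 8 (2020).
\bibitem{Jal} J. Jalowy, Heat flow and repeated differentiation of polynomials with i.i.d. roots, arXiv:2609.24867.
\bibitem{KKL} H. Ki, Y.-O. Kim, and J. Lee, On the de Bruijn--Newman constant, \emph{Adv. Math.} 222 (2009).
\bibitem{Kis} N. Kistler, Derrida's random energy models, in \emph{Correlated Random Systems: Five Different Methods}, Lecture Notes in Math. 2143, Springer, 2015.
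\bibitem{MV1} H. L. Montgomery and R. C. Vaughan, Hilbert's inequality, \emph{J. London Math. Soc.} (2) 8 (1974).
\bibitem{MV2} H. L. Montgomery and R. C. Vaughan, \emph{Multiplicative Number Theory I}, Cambridge University Press, 2007.
\bibitem{New} C. M. Newman, Fourier transforms with only real zeros, \emph{Proc. Amer. Math. Soc.} 61 (1976).
\bibitem{Poly} D. H. J. Polymath, Effective approximation of heat flow evolution of the Riemann $\xi$ function, and a new upper bound for the de Bruijn--Newman constant, \emph{Res. Math. Sci.} 6 (2019).
\bibitem{RT} B. Rodgers and T. Tao, The de Bruijn--Newman constant is non-negative, \emph{Forum Math. Pi} 8 (2020).
\bibitem{Sel} A. Selberg, On the zeros of Riemann's zeta-function, \emph{Skr. Norske Vid. Akad. Oslo I} (1942), no. 10.
\bibitem{Tit} E. C. Titchmarsh, \emph{The Theory of the Riemann Zeta-Function}, 2nd ed., Oxford University Press, 1986.
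\end{thebibliography}
\end{document}
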